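# The Price of Happiness: Tight Bounds on the Harm Done by Generalized Multicalibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized multicalibration post-processes a predictor until a mapping $s(f(x),y)$ is nearly uncorrelated with every auditor in a class $\mathcal C$. For $s=f(x)-y$, this can be done without increasing the mean squared distance to the truth. Deng, Dwork and Zhang state a similar guarantee for quantiles: if the conditional densities are bounded and the conditional quantiles are of type $q$, their HappyMap algorithm turns error $\beta$ into error $O(\beta)$. We show that this fails for every $q>2$. It fails for HappyMap and for every post-processor whose sample size does not grow with the domain, even if only marginal coverage is required.

We then determine the best possible guarantee. For a general mapping, error measure and tolerance, it is exactly the value of a game that involves no covariates, and one meta-algorithm attains it. For quantiles, error $\beta$ becomes $\Theta(\beta^{2/\min(q,3)})$ under equalized coverage and $\Theta(\beta^{2/q})$ under multivalidity. We find the leading constants in all cases.

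## 1 Introduction

Multicalibration [8] is often applied as post-processing. One starts from a good predictor, trained by any method, and corrects the biases that a class of auditors can detect. When the predictor estimates a conditional mean, every correction brings it closer to that mean in squared error, so fairness does no harm [8, 12].

Deng, Dwork and Zhang [3] extended this approach to other prediction tasks by replacing the residual $f(x)-y$ with a general mapping.

**Definition 1.1** ($s$-Happy Multicalibration [3]). A predictor $f$ is $(\mathcal C,\alpha)$-multicalibrated for the mapping $s$ over $\mathcal D$ if, for all $c\in\mathcal C$,
$$\big|\mathbb E_{(x,y)\sim\mathcal D}[c(f(x),x)\,s(f(x),y)]\big|\le\alpha .$$

Their main new example is $s(v,y)=\mathbb 1\{y\le v\}-(1-\delta)$, which gives prediction intervals. Auditors that depend only on $x$ enforce *equalized coverage* [16]. Auditors that also see the prediction enforce *multivalidity* [7, 11].

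Equalized coverage has trivial randomized solutions, so it needs an accompanying guarantee of utility. Theorem 9 of [3] states one. Suppose the conditional densities are at most $K$, and the conditional quantiles are of *type $q$*: moving a small distance $t$ from the quantile changes the distribution function by at least $bt^{q-1}$. If the input has mean squared distance $\beta$ from the true quantile function, the output is claimed to have distance $O(\beta)$.

The proof applies an inequality of Steinwart and Christmann [19, Theorem 2.7] with exponent $1/2$, but its exponent is $1/q$. The argument therefore gives only $O(\beta^{2/q})$. In this work we ask whether a better analysis, or a better algorithm, can recover the linear bound.

**Summary of Contributions.**

1. We determine exactly the smallest error that post-processing can guarantee, for a general mapping and error measure, at every tolerance and initial error (Section 3). The upper bound holds for every finite class of auditors, with sample size logarithmic in $|\mathcal C|$. The lower bound uses one auditor and holds for every sample size.

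2. We evaluate this price for prediction intervals (Section 4). The table gives the optimal squared error for vanishing tolerance, up to a factor $1+o(1)$ as $\beta\to0$. Here $J=(1-(1-\delta)/K)^2/\delta$.

   | | Equalized coverage | Multivalidity |
   |---|---|---|
   | $q=2$ | $\frac{(K+b)^2}{4Kb}\beta$ | $\frac{(K+b)^2}{4Kb}\beta$ |
   | $2<q<3$ | $(K\beta/4b)^{2/q}$ | $(K\beta/4b)^{2/q}$ |
   | $q=3$ | $\frac34(1-Jb)^{1/3}(JK\beta)^{2/3}$ | $(K\beta/4b)^{2/3}$ |
   | $q>3$ | $\frac34(JK\beta)^{2/3}$ | $(K\beta/4b)^{2/q}$ |

   For $q>2$, a linear bound is possible only at tolerances $\Omega(\sqrt\beta)$, which the input already meets up to a constant. HappyMap has the optimal exponent for multivalidity. For equalized coverage with $q>3$, it can be polynomially improved.

3. For strictly increasing mappings, we find the best constant in a linear guarantee for multicalibration and characterize when it equals one (Section 5).

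**A High-Level Perspective.** Suppose the initial threshold is right for most individuals and too low by about $r$ for a fraction $w$ of them, who cannot be identified from the sample. The initial error is about $wr^2$, and coverage falls short by about $wr$. If the majority has little mass just above its quantile, a small increase of the threshold helps only the minority. The post-processor can raise every threshold by about $r$, at cost $r^2$. Or it can give the trivial interval to a random fraction $wr$ of the population, at cost $wr$. For $w=r$, both choices turn error $r^3$ into error $r^2$. Our general theorem shows that hidden subpopulations of this kind are the only obstacle, however many groups must be protected. Appendix A discusses related work and the origins of our tools.

## 2 Preliminaries

### 2.1 Notation

We write $t_+=\max(t,0)$, $\Delta(V)$ for the distributions on a finite set $V$, and $\Pi_S$ for projection onto an interval $S$. The notation $A\asymp B$ means that $A/B$ lies between two positive constants, and $A\sim B$ means that $A/B\to1$.

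Fix a mapping $s:[0,1]\times\mathcal Y\to[-1,1]$, a family $\mathcal P$ of laws on $\mathcal Y$, and an *error measure* $d:[0,1]\times\mathcal P\to[0,1]$. Let
$$g(v,P)=\mathbb E_{y\sim P}\,s(v,y).$$
A *prior* $\mu$ is a finitely supported distribution on $\mathcal P$. We write $g(v,\mu)=\mathbb E_{P\sim\mu}g(v,P)$ and $d(v,\mu)=\mathbb E_{P\sim\mu}d(v,P)$.

### 2.2 Post-processing

Let $\Phi_{\rm acc}$ be the set of constant functions $[0,1]\to[-1,1]$, and let $\Phi_{\rm cal}$ be the set of all measurable ones. Throughout, $\Phi$ is one of these two sets. An *auditor* is a function $c(v,x)$ with $c(\cdot,x)\in\Phi$ for every $x$. The two choices of $\Phi$ give multiaccuracy and multicalibration.

An *instance* consists of:

- a finite domain $\mathcal X$, of any size;
- a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$ whose conditional laws $P_x$ belong to $\mathcal P$;
- an initial predictor $f_0:\mathcal X\to[0,1]$ and a finite class $\mathcal C$ of auditors.

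A *post-processor* receives $f_0$, $\mathcal C$ and independent samples from $\mathcal D$. It returns a predictor $f$, which may be randomized: on input $x$ it predicts $v\sim f(x)$, independently of $y$. We set
$$\operatorname{err}(f)=\mathbb E\,d(v,P_x),\qquad \operatorname{bias}_c(f)=\mathbb E[c(v,x)s(v,y)].$$
Thus $f$ is $(\mathcal C,\alpha)$-multicalibrated when $|\operatorname{bias}_c(f)|\le\alpha$ for all $c\in\mathcal C$. Bias can be estimated from samples, but in general the error cannot.

## 3 The Price of $s$-Happy Multicalibration

**Three Assumptions.** (a) For some $L\ge1$, all the functions $g(\cdot,P)$ and $d(\cdot,P)$ are $L$-Lipschitz. (b) $g(0,P)\le0\le g(1,P)$ for all $P\in\mathcal P$. (c) $d(u,P)=0$ for some $u$ and $P$.

By (a) and (b), the function $g(\cdot,\mu)$ has a zero for every prior $\mu$. Assumption (c) ensures that instances with small initial error exist. We assume neither monotonicity of $s$ nor convexity of $\mathcal P$.

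**Definition 3.1** (Price). For $M,\lambda,\alpha\ge0$ and $\beta>0$, let
$$\operatorname{val}_M(\phi,\mu)=\inf_{v\in[0,1]}\big\{d(v,\mu)+M\phi(v)g(v,\mu)\big\},$$
$$\Gamma(M,\lambda)=\sup_{u\in[0,1],\ \phi\in\Phi,\ \mu}\big\{\operatorname{val}_M(\phi,\mu)-\lambda\, d(u,\mu)\big\},$$
$$H(\alpha,\beta)=\sup_{M\ge0}\ \inf_{\lambda\ge0}\ \big\{\Gamma(M,\lambda)+\lambda\beta-M\alpha\big\}.$$
We write $H_{\rm acc}$ and $H_{\rm cal}$ for the two choices of $\Phi$.

In this game, an adversary announces an initial prediction $u$, a test $\phi$ and a population $\mu$ of indistinguishable individuals. The post-processor answers with $v$. The multipliers $\lambda$ and $M$ put prices on initial error and final bias.

Choosing $v$ to be a zero of $g(\cdot,\mu)$ shows that $\operatorname{val}_M\le1$. Together with (c), this gives $-M\le\Gamma\le1$ and $0\le H_{\rm acc}\le H_{\rm cal}\le1$. As a function of $\alpha$, $H$ is a bounded supremum of nonincreasing affine functions, so it is nonincreasing and continuous on $[0,\infty)$.

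**Theorem 3.2.** *Suppose (a)–(c) hold, and let $\alpha\ge0$, $\beta>0$ and $\varepsilon\in(0,1)$.*

*(i) There is a post-processor that, on every instance with $\operatorname{err}(f_0)\le\beta$, outputs with probability at least $1-\varepsilon$ a $(\mathcal C,\alpha+\varepsilon)$-multicalibrated $f$ with*
$$\operatorname{err}(f)\le H(\alpha,\beta)+\varepsilon .$$
*It uses $O(L\varepsilon^{-8})$ calls to a weak learner for $\mathcal C$ and $O(L\varepsilon^{-12}\log(2L|\mathcal C|/\varepsilon))$ samples.*

*(ii) For every $n$ and every post-processor using $n$ samples, there is an instance with $\operatorname{err}(f_0)\le\beta$ and a single auditor $c$ on which, with probability at least $1-\varepsilon$,*
$$\operatorname{bias}_c(f)>\alpha\quad\text{or}\quad\operatorname{err}(f)\ge H(\alpha,\beta)-\varepsilon .$$

**The Meta-Algorithm.** Set $\xi=1/\lceil4/\varepsilon\rceil$, $\zeta=\xi^2$, $m=\lceil L/\xi^2\rceil$ and $V=\{0,1/m,\dots,1\}$. Let $\Phi_V$ consist of the restrictions of members of $\Phi$ to $V$. It is compact, convex and symmetric. Write $H=H(\alpha,\beta)$. For each $M\in\{0,\xi,2\xi,\dots,1/\xi\}$, fix $\lambda_M\ge0$ with
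$$\Gamma(M,\lambda_M)+\lambda_M\beta\le H+M\alpha+\xi. \tag{1}$$

The algorithm keeps an estimate $\hat g_x$ of $g(\cdot,P_x)$. The next lemma turns this estimate into a prediction and one additional auditor, whose observable bias controls the unobservable error.

**Lemma 3.3.** *For each such $M$, each $u\in[0,1]$ and each $\hat g\in\mathbb R^V$, there are $\phi\in\Phi_V$ and $\rho\in\Delta(V)$ with*
$$\mathbb E_{v\sim\rho}[d(v,P)+M\phi(v)g(v,P)]\le\lambda_Md(u,P)+\Gamma(M,\lambda_M)+\xi\quad\text{for all }P\in\mathcal P, \tag{2}$$
$$|\mathbb E_{v\sim\rho}[\phi'(v)\hat g(v)]|\le\mathbb E_{v\sim\rho}[\phi(v)\hat g(v)]\quad\text{for all }\phi'\in\Phi_V. \tag{3}$$

*Proof.* Fix $\phi\in\Phi_V$, and extend it to a member of $\Phi$ by rounding its argument to the nearest point of $V$. Rounding $v$ changes $d(v,\mu)+M\phi(v)g(v,\mu)$ by at most $(1+M)L/(2m)\le\xi$. Hence, for every prior $\mu$,
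$$\min_{v\in V}\{d(v,\mu)+M\phi(v)g(v,\mu)-\lambda_Md(u,\mu)\}\le\Gamma(M,\lambda_M)+\xi .$$
Since $V$ is finite, the minimax theorem shows that the set $R(\phi)$ of distributions $\rho$ satisfying (2) is nonempty. This set is convex. The correspondence $R$ has a closed graph, because each constraint in (2) is continuous in $(\phi,\rho)$.

Let $T(\rho)$ be the set of maximizers of $\mathbb E_\rho[\phi\hat g]$ over $\phi\in\Phi_V$. It is also nonempty and convex, and $T$ has a closed graph. By Kakutani's theorem, there is a pair with $\rho\in R(\phi)$ and $\phi\in T(\rho)$. Symmetry of $\Phi_V$ gives (3). ∎

---

**Algorithm 1: Least-harm post-processing**

*Every expectation is estimated to within $\zeta/4$ on a fresh sample.*

**For** each $M\in\{0,\xi,\dots,1/\xi\}$, set $\hat g_x=0$ for all $x$ and do the following.

1. Let $(\phi_x,\rho_x)$ be the pair that Lemma 3.3 gives for $(f_0(x),\hat g_x)$. Set $c^\circ(v,x)=\phi_x(v)$.
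2. For $v\sim\rho_x$, let $A(c)=\mathbb E[c(v,x)(s(v,y)-\hat g_x(v))]$. If some $c\in\pm(\mathcal C\cup\{c^\circ\})$ has estimated $A(c)>3\zeta/4$, update
$$\hat g_x(v)\leftarrow\Pi_{[-1,1]}\big[\hat g_x(v)+\tfrac\zeta2\,\rho_x(v)\,c(v,x)\big]\quad\text{for all }x,v,$$
and return to step 1.
3. Otherwise set $f^M(x)=\rho_x$, and let $B_M\in[-1,1]$ be an estimate of $\operatorname{bias}_{c^\circ}(f^M)$.

**Output.** Take the least $M$ with $B_M\le\alpha+2\xi$. If $M=0$, return $f^M$. Otherwise return the mixture $pf^{M-\xi}+(1-p)f^M$, where $pB_{M-\xi}+(1-p)B_M=\alpha+2\xi$.

---

**Analysis.** As in [3], each search over $\mathcal C$ in step 2 counts as one call to the weak learner.

*Proof of Theorem 3.2(i).* Assume that all estimates are accurate. Appendix B counts the samples needed for this.

Fix $M$. The potential $\mathbb E_x\sum_{v\in V}(g(v,P_x)-\hat g_x(v))^2$ starts at no more than $|V|$. An update has $A(c)\ge\zeta/2$, so it lowers the potential by at least $\zeta A(c)-\zeta^2/4\ge\zeta^2/4$. There are thus at most $4|V|/\zeta^2$ updates for each $M$, and $O(L\xi^{-8})$ calls in total.

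At step 3 we have $|A(c)|\le\zeta$ for all $c\in\mathcal C\cup\{c^\circ\}$. For $c\in\mathcal C$, applying (3) at each $x$ gives
$$|\operatorname{bias}_c(f^M)|\le\mathbb E[c^\circ(v,x)\hat g_x(v)]+\zeta\le\operatorname{bias}_{c^\circ}(f^M)+2\zeta\le B_M+3\zeta. \tag{4}$$
Next apply (2) with $P=P_x$, average over $x$, and use (1). This gives
$$\operatorname{err}(f^M)+M\operatorname{bias}_{c^\circ}(f^M)\le H+M\alpha+2\xi .$$
Since $M\zeta\le\xi$, it follows that
$$\operatorname{err}(f^M)\le H+3\xi+M(\alpha-B_M). \tag{5}$$

For $M=1/\xi$, the bounds $\operatorname{err}\ge0$ and $H\le1$ in (5) force $B_M\le\alpha+\xi(1+3\xi)\le\alpha+2\xi$. So the output is well defined. By (4), all its biases are at most $\alpha+2\xi+3\zeta\le\alpha+\varepsilon$ in absolute value.

If the selected $M$ is zero, (5) bounds the error. Otherwise, (5) shows that the mixture has error at most
$$H+3\xi-2\xi M+p\xi(B_{M-\xi}-\alpha)\le H+4\xi\le H+\varepsilon .\qquad∎$$

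For the lower bound, we realize the adversary's strategies as instances.

**Lemma 3.4.** *Let $M\ge0$, and let the triples $(u_j,\phi_j,\mu_j)$, $j\le k$, have probability weights $\pi_j$ with $\sum_j\pi_jd(u_j,\mu_j)\le\beta$. Put $W=\sum_j\pi_j\operatorname{val}_M(\phi_j,\mu_j)$. For every $n$-sample post-processor and every $\varepsilon>0$, there is an instance with $\operatorname{err}(f_0)\le\beta$ and one auditor $c$ on which*
$$\operatorname{err}(f)+M\operatorname{bias}_c(f)\ge W-\varepsilon$$
*holds both in expectation and with probability at least $1-\varepsilon$. If $k=1$, then $f_0\equiv u_1$ and $c(v,x)=\phi_1(v)$.*

*Proof.* Let $\mathcal X=[k]\times[N]$. Give $x=(j,i)$ mass $\pi_j/N$, and set $f_0(x)=u_j$ and $c(v,x)=\phi_j(v)$. Draw the laws $P_x\sim\mu_j$ independently. The quantity $Z=\operatorname{err}(f)+M\operatorname{bias}_c(f)$ is the weighted average of
$$Z_x=\mathbb E_{v\sim f(x)}[d(v,P_x)+M\phi_j(v)g(v,P_x)]\in[-M,1+M].$$

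Condition on the sample, the laws at the sampled points, and the coins of the post-processor. This fixes $f$. At unsampled points, the laws are still independent with distributions $\mu_j$. The corresponding $Z_x$ are therefore independent, with means at least $\operatorname{val}_M(\phi_j,\mu_j)$. The sampled points have total mass at most $n/N$. So $Z$ has conditional mean at least $W-(1+M)n/N$ and conditional variance at most $(1+2M)^2/N$. With $\varepsilon'=\varepsilon/(2+M)$, Chebyshev's inequality gives $\Pr[Z<W-\varepsilon']\le\varepsilon'/3$ for large $N$.

The initial error is an average of $N$ bounded i.i.d. variables with mean at most $\beta$. By the central limit theorem, it is at most $\beta$ with probability at least $1/3$ for large $N$. Hence some fixed choice of laws has $\operatorname{err}(f_0)\le\beta$ and $\Pr[Z<W-\varepsilon']\le\varepsilon'$. Since $Z\ge-M$ and $W\le1$, this choice also has $\mathbb EZ\ge W-\varepsilon$. ∎

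*Proof of Theorem 3.2(ii).* Choose $M$ so that
$$W_0:=\inf_\lambda\{\Gamma(M,\lambda)+\lambda\beta\}\ge H+M\alpha-\varepsilon/3 .$$
Let $S\subset\mathbb R^2$ be the set of all pairs $(d(u,\mu),\operatorname{val}_M(\phi,\mu))$. We claim that the convex hull of $S$ meets the open quadrant $\{(a,z):a<\beta,\ z>W_0-\varepsilon/3\}$.

If it does not, separation gives $\kappa,\lambda\ge0$, not both zero, such that
$$\kappa z-\lambda a\le\kappa(W_0-\varepsilon/3)-\lambda\beta\quad\text{for all }(a,z)\in S.$$
By (c), $S$ has a point with $a=0$, which rules out $\kappa=0$. Dividing by $\kappa$ gives $\Gamma(M,\lambda/\kappa)+\beta\lambda/\kappa\le W_0-\varepsilon/3$, contradicting the definition of $W_0$.

Now apply Lemma 3.4, with accuracy $\varepsilon/3$, to a convex combination in the quadrant. With the required probability, $\operatorname{err}(f)\ge H-\varepsilon+M(\alpha-\operatorname{bias}_c(f))$. ∎

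The following lemma lets us evaluate $H$ one prior at a time.

**Lemma 3.5.** *(i) If $d(u,\mu)\le\beta$ for some $u$, then $H(\alpha,\beta)\ge\operatorname{val}_M(\phi,\mu)-M\alpha$ for all $M\ge0$ and $\phi\in\Phi$.*

*(ii) Let $\psi_1,\psi_2$ be concave and nondecreasing on $[0,\infty)$, with $\psi_2(\beta)\le\alpha$. Suppose that for all $u$ and $\mu$, writing $a=d(u,\mu)$, some distribution $\rho$ on $[0,1]$ satisfies*
$$\mathbb E_{v\sim\rho}\,d(v,\mu)\le\psi_1(a),\qquad\sup_{\phi\in\Phi}\mathbb E_{v\sim\rho}[\phi(v)g(v,\mu)]\le\psi_2(a).$$
*Then $H(\alpha,\beta)\le\psi_1(\beta)$.*

*Proof.* For (i), $\Gamma(M,\lambda)+\lambda\beta\ge\operatorname{val}_M(\phi,\mu)$ for every $\lambda\ge0$. For (ii), fix $M$ and let $\lambda\ge0$ be a supergradient of $\psi=\psi_1+M\psi_2$ at $\beta$. Then $\operatorname{val}_M(\phi,\mu)\le\psi(a)\le\psi(\beta)+\lambda(a-\beta)$. Hence $\Gamma(M,\lambda)+\lambda\beta-M\alpha\le\psi_1(\beta)$. ∎

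## 4 Application: The Cost of Fair Prediction Intervals

We take $y\in[0,1]$ to be a non-conformity score, and $s(v,y)=\mathbb 1\{y\le v\}-(1-\delta)$. The lower prediction bounds of [3] correspond to replacing $y$ by $1-y$. Now $H_{\rm acc}$ is the price of equalized coverage, and $H_{\rm cal}$ is the price of multivalidity.

**Definition 4.1.** Fix $\delta\in(0,\frac12]$, $K\ge2$, $b\in(0,\delta/2]$ and $q\ge2$. Let $\mathcal P$ consist of the laws $P$ on $[0,1]$ with density at most $K$ and a $(1-\delta)$-quantile $\theta_P$ such that
$$|g(v,P)|\ge b|v-\theta_P|^{q-1}\quad\text{for all }v\in[0,1].$$

Unless stated otherwise, $d(v,P)=(v-\theta_P)^2$. Assumptions (a)–(c) hold with $L=K$. Put
$$u_0=\frac{1-\delta}K,\qquad D=1-u_0\in[\tfrac12,1],\qquad J=\frac{D^2}\delta .$$
Every $\theta_P$ lies in $[u_0,1-\delta/K]$. In the terminology of [3, 19], our instances have quantiles of $p$-average type $q$ for every $p$, with the fixed constants $b$ and $\delta/K$. So for $q>2$ they satisfy the hypotheses of Theorem 9 of [3], including $pq/(p+1)\ge2$ for large $p$. Implicit constants below depend only on $\delta,K,b,q$.

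### 4.1 Vanishing Tolerance

**Theorem 4.2.** *If $q=2$, then for all sufficiently small $\beta$,*
$$H_{\rm acc}(0,\beta)=H_{\rm cal}(0,\beta)=\frac{(K+b)^2}{4Kb}\,\beta .$$
*If $q>2$, then as $\beta\to0$,*
$$H_{\rm cal}(0,\beta)\sim\Big(\frac{K\beta}{4b}\Big)^{2/q},\qquad H_{\rm acc}(0,\beta)\sim\begin{cases}\big(\frac{K\beta}{4b}\big)^{2/q}&q<3,\\[4pt] \frac34\,\sigma^{1/3}(JK\beta)^{2/3}&q\ge3,\end{cases}$$
*where $\sigma=1-Jb\ge\frac12$ for $q=3$ and $\sigma=1$ for $q>3$.*

*Proof of the upper bounds.* We use Lemma 3.5(ii) with $\psi_2=0$. Fix $u$ and $\mu$, put $a=d(u,\mu)$, and let $v^*$ be a zero of $g(\cdot,\mu)$. If $a=0$, predicting $u$ has no error and no bias, so assume $a>0$.

*The case $q=2$.* Let $e=v^*-\theta_P$ with $P\sim\mu$, and write $g(v^*,P)=\omega e$ with $\omega\in[b,K]$. Since $\mathbb E[\omega e]=0$,
$$|\mathbb Ee|=\Big|\mathbb E\Big[\Big(1-\frac{2\omega}{K+b}\Big)e\Big]\Big|\le\frac{K-b}{K+b}\sqrt{\mathbb Ee^2}.$$
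Therefore $a\ge\operatorname{Var}(e)\ge\frac{4Kb}{(K+b)^2}\,d(v^*,\mu)$, and predicting $v^*$ gives the bound.

*A basic inequality.* Let $r>0$ and $t=\theta_P-u$. If $u+r\le1$, then
$$g(u+r,P)\ge b(r-t)_+^{q-1}-K(t-r)_+ .$$
We have $(t-r)_+\le t^2/(4r)$ and $\mathbb Et\le\sqrt a$. Jensen's inequality now gives
$$g(u+r,\mu)\ge b(r-\sqrt a)_+^{q-1}-\frac{Ka}{4r}. \tag{6}$$
By symmetry, the same lower bound holds for $-g(u-r,\mu)$ if $u-r\ge0$. We also use the triangle inequality $d(v,\mu)\le(|v-u|+\sqrt a)^2$.

*Multivalidity.* By (6), $|v^*-u|\le\sqrt a+(Ka/4b)^{1/q}$. So predicting $v^*$ has error at most
$$\psi_1(a)=\big(2\sqrt a+(Ka/4b)^{1/q}\big)^2 .$$
This is a positive combination of powers of $a$ with exponents at most one, so it is concave. The bound on $H_{\rm cal}$ follows, and with it the bound on $H_{\rm acc}$ for $q<3$.

*Equalized coverage for $q\ge3$.* Let $r=(JKa/8\sigma)^{1/3}$, and let $v$ be the projection of $v^*$ onto $[u-r-\sqrt a,\,u+r+\sqrt a]$. By (6) and the monotonicity of $g$,
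$$J|g(v,\mu)|\le J\Big(\frac{Ka}{4r}-br^{q-1}\Big)_+\le(3\sigma-1)r^2 .$$
We cancel this bias by occasionally predicting an endpoint.

- If $g(v,\mu)<0$, it suffices to predict $1$ with probability at most $|g(v,\mu)|/\delta$. This prediction has error at most $D^2$.
- If $g(v,\mu)>0$, it suffices to predict $0$ with probability at most $g(v,\mu)/(1-\delta)$. This prediction has error at most $(1-\delta/K)^2$.

The function $t\mapsto(K-1+t)^2/t$ decreases on $(0,1]$, so $(1-\delta/K)^2/(1-\delta)\le J$. In both cases the added error is at most $J|g(v,\mu)|$. The total error is therefore at most
$$\psi_1(a)=(r+2\sqrt a)^2+(3\sigma-1)r^2=3\sigma r^2+4r\sqrt a+4a .$$
This is concave in $a$, and its leading term is $\frac34\sigma^{1/3}(JKa)^{2/3}$. ∎

**Remark 4.3.** With $\sigma=1$, the last argument does not use the growth condition. The bound $H_{\rm acc}(0,\beta)=O(\beta^{2/3})$ thus holds for all laws with density at most $K$ and a unique quantile.

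**The Hard Priors.** Write $v=u_0+z$. For $0\le t\le1/(2K)$, define a law $Q_t$ with quantile $u_0+t$ by
$$g(v,Q_t)=\begin{cases}\max\{-(1-\delta),\ K(z-t)\}&z\le t,\\ \max\{b(z-t)^{q-1},\ \delta-K(D-z)\}&z\ge t.\end{cases}$$
The line $\delta-K(D-z)=1-K(1-z)$ is nonpositive for $z\le\frac12$. So this function is continuous and nondecreasing, and it runs from $-(1-\delta)$ to $\delta$. Its second piece is convex and lies above a line of slope $K$ that it meets at the right endpoint, so its slope is at most $K$. The growth condition holds on the left because $b\le\min(1-\delta,K)$, and on the right by construction. Thus $Q_t\in\mathcal P$.

Let $G(z)=g(u_0+z,Q_0)$. The tangent to $z^2/J$ at $z=D$ has value $\delta$ and slope $2\delta/D\le K$. Consequently,
$$G(z)=bz^{q-1}\ \text{ on }[0,\tfrac12],\qquad G(z)\le\max\{bz^{q-1},z^2/J\}\ \text{ on }[0,D]. \tag{7}$$
For $q\ge3$, the last maximum equals $z^2/J$, since $Jb\le1$.

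Let the prior $\mu_{w,t}$ put mass $1-w$ on $Q_0$ and mass $w$ on $Q_t$. For $z\ge0$,
$$d(v,\mu_{w,t})=(1-w)z^2+w(z-t)^2,\qquad g(v,\mu_{w,t})\le(1-w)G(z)+wK(z-t). \tag{8}$$
We abbreviate the two left-hand sides to $d$ and $g$. The quantity $d-Mg$ is larger at every $z<0$ than at $z=0$, so for the test $\phi\equiv-1$ we need only consider $z\ge0$.

*Proof of the lower bounds in Theorem 4.2.* We use Lemma 3.5(i), and $\beta$ is small throughout.

*The case $q=2$.* Take $w=b/(K+b)$, and choose $t$ so that $w(1-w)t^2=\beta$. The prediction $u=u_0+wt$ has error $\beta$. Put $\kappa=wK=(1-w)b$, $M=t(1-2w)/(2\kappa)$ and $\phi\equiv-1$. For $0\le z\le\frac12$, (7) and (8) give $g\le\kappa(2z-t)$, and so
$$d-Mg\ge(z-t/2)^2+t^2/4 .$$
For $z>\frac12$, we have $d-Mg\ge\frac18-M\ge t^2/4$. Hence $H_{\rm acc}(0,\beta)\ge t^2/4=(K+b)^2\beta/(4Kb)$.

In all remaining cases we choose a radius $r$ and set
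$$u=u_0,\qquad t=2r,\qquad w=\beta/(4r^2). \tag{9}$$
Then $u$ has error $\beta$. For each choice of $r$ below, $r\to0$ and $w\to0$ as $\beta\to0$.

*Multivalidity.* Let $r=(K\beta/4b)^{1/q}$, so that $wK=br^{q-2}$. By (8) and monotonicity, $g\le-wbr^{q-1}<0$ for all $z\le r$. Take $\phi=-\mathbb 1\{z\le r\}$ and $M$ large. Then $\operatorname{val}_M\ge(1-w)r^2$.

*Equalized coverage for $2<q<3$.* Keep this $r$, and take $\phi\equiv-1$ and $M=2(1-w)r^{3-q}/(qb)$. For $z=hr\in[0,\frac12]$,
$$d-Mg\ge(1-w)r^2\Big[h^2+\frac2q\big(2-h-h^{q-1}\big)\Big]\ge(1-w)r^2 .$$
The second step uses $h\le\frac12(1+h^2)$ and $h^{q-1}\le\frac{q-1}2h^2+\frac{3-q}2$. For $z>\frac12$, we have $d-Mg\ge(1-w)/4-M\ge r^2$, because $M\to0$.

*Equalized coverage for $q\ge3$.* Let $r=(JK\beta/8\sigma)^{1/3}$, so that $JwK=2\sigma r$. Fix $\eta\in(0,1)$, and take $\phi\equiv-1$ and $M=(1-\eta)J$. By (7), there is $z_0>0$, independent of $\beta$, with $JG(z)\le(1-\sigma+\eta/2)z^2$ on $[0,z_0]$. Once $w\le\eta/2$, on this interval
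$$d-Mg\ge(1-\eta)\sigma\big(z^2+2r(2r-z)\big)\ge3(1-\eta)\sigma r^2 .$$
For $z>z_0$, the bound $JG(z)\le z^2$ gives $d-Mg\ge\eta z_0^2/2-2r\ge3r^2$. Since $3\sigma r^2=\frac34\sigma^{1/3}(JK\beta)^{2/3}$ and $\eta$ is arbitrary, the proof is complete. ∎

### 4.2 Positive Tolerance

**Theorem 4.4.** *Let $q>2$ and $\bar q=\min(q,3)$. For all sufficiently small $\beta$, uniformly in $\alpha>0$,*
$$H_{\rm acc}(\alpha,\beta)\asymp\beta+\min\Big\{\beta^{2/\bar q},\frac{\beta^2}{\alpha^2}\Big\},\qquad H_{\rm cal}(\alpha,\beta)\asymp\beta+\min\Big\{\beta^{2/q},\frac{\beta^2}{\alpha^2}\Big\}.$$

The input already has bias at most $K\sqrt\beta$ against every auditor. Improving this bound by a factor $k$ therefore multiplies the worst-case error by about $k^2$, until the limits of Theorem 4.2 are reached.

*Proof.* For the upper bounds, let $r=K\beta/(4\alpha)$ and predict the projection of $v^*$ onto $[u-r,u+r]$. By (6), Lemma 3.5(ii) applies with $\psi_1(a)=(r+\sqrt a)^2$ and $\psi_2(a)=Ka/(4r)$. Hence
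$$H_{\rm cal}(\alpha,\beta)\le\big(\sqrt\beta+K\beta/(4\alpha)\big)^2 .$$
Combine this with Theorem 4.2 and monotonicity in $\alpha$.

For the lower bounds, first take $M=0$, $w=\frac12$, $t=2\sqrt\beta$ and $u=u_0+\sqrt\beta$. This gives $H\ge\beta$. Next use (9), and put $\gamma=wKr=K\beta/(4r)$ and $M=r^2/(4\gamma)$. Suppose that
$$\sqrt\beta\le r\le\frac1{4K},\qquad\gamma\ge2br^{q-1},\qquad\gamma\ge4\alpha. \tag{10}$$
Then $w\le\frac14$ and $M\alpha\le r^2/16$. For $z\le r$, we have $g\le-\gamma/2$, and so $d-Mg\ge r^2/8$. For $z>r$, we have $d\ge3z^2/4$. The test $\phi=-\mathbb 1\{z\le r\}$ now gives $H_{\rm cal}(\alpha,\beta)\ge r^2/16$.

Suppose in addition that $r^2\le J\gamma$, and let $z>r$. Then $MwKz\le z^2/4$. Also $MG(z)\le z^2/4$ by (7): we have $M/J\le\frac14$, and if $q<3$ then $Mbz^{q-1}\le Mbr^{q-3}z^2\le z^2/8$. Thus $d-Mg\ge z^2/4$. The test $\phi\equiv-1$ therefore has $\operatorname{val}_M\ge r^2/8$, and $H_{\rm acc}(\alpha,\beta)\ge r^2/16$.

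For $H_{\rm cal}$, choose $r=\min\{(K\beta/8b)^{1/q},K\beta/(16\alpha)\}$. For $H_{\rm acc}$, include $(JK\beta/4)^{1/3}$ in the minimum. For small $\beta$, either all the conditions hold, or $r<\sqrt\beta$ and the bound $H\ge\beta$ suffices. ∎

**Corollary 4.5.** *Let $q>2$. There is $c_0>0$ such that the following hold for all sufficiently small $\beta$.*

*(i) Fix any sample size. Suppose a post-processor has marginal coverage at least $1-\delta-c_0\beta^{1-1/\bar q}$, averaged over its sample, on all instances with $\operatorname{err}(f_0)\le\beta$. Then on one such instance, $\mathbb E\operatorname{err}(f)\ge c_0\beta^{2/\bar q}$.*

*(ii) If $\operatorname{err}(f_0)\le\beta$, the output of HappyMap satisfies $\operatorname{err}(f)\le(qK\beta/2b)^{2/q}$. For $\mathcal C=\{\pm1\}$ and $\alpha\le c_0\beta^{1-1/q}$, there is such an instance with $|\mathcal X|=2$ on which $\operatorname{err}(f)\ge c_0\beta^{2/q}$.*

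*Proof.* For (i), take the prior in the last proof with $r\asymp\beta^{1/\bar q}$ and $\phi\equiv-1$. Apply Lemma 3.4 with $k=1$, in expectation. The bias against the auditor $-1$ is exactly the shortfall in marginal coverage.

For (ii), each step of HappyMap lowers its potential, the pinball loss [3, proofs of Theorems 3 and 4]. The excess pinball loss of $v$ under $P$ is $\int_{\theta_P}^vg(t,P)\,dt$, which lies between $\frac bq|v-\theta_P|^q$ and $\frac K2(v-\theta_P)^2$. Hence $\mathbb E|f(x)-\theta_{P_x}|^q\le qK\beta/(2b)$, and Jensen's inequality gives the upper bound.

For the lower bound, use (9) with $r=(K\beta/8b)^{1/q}$. Give two points masses $1-w,w$ and laws $Q_0,Q_{2r}$, and let $f_0\equiv u_0$. All iterates are constant functions. Since $g\le-\gamma/2<-\alpha$ for $z\le r$, the output has $z>r$, and its error is at least $3r^2/4$. ∎

Part (i) applies to every marginally valid conformal method that outputs a threshold on the score. Part (ii) shows that the qualitative conclusion of [3] survives: the error of HappyMap tends to zero with $\beta$.

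### 4.3 Interval Width

It is suggested in [3] that multivalidity can require much longer intervals than equalized coverage. We quantify this for bounded densities. For the absolute-residual score, a threshold $v$ gives an interval of width $2v$, so the relevant error measure is the absolute distance to the quantile.

**Theorem 4.6.** *Let $d(v,P)=|v-\theta_P|$ and $q>2$. Then*
$$H_{\rm acc}(0,\beta)\le(1+K/\delta)\beta,\qquad H_{\rm cal}(0,\beta)\sim(K\beta/b)^{1/(q-1)}\quad\text{as }\beta\to0 .$$

The proof is in Appendix C. In the hard instance, the multivalid intervals err by being too wide.

## 5 Application: Which Mappings Do No Harm?

We return to a general mapping satisfying (a)–(c). Suppose that each $g(\cdot,P)$ is strictly increasing with zero $\theta_P$, that these zeros are not all equal, and that $d(v,P)=(v-\theta_P)^2$. For $\theta_{P_1}<v<\theta_{P_2}$, define the secant slopes and relative distances
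$$\omega_i=\frac{g(v,P_i)}{v-\theta_{P_i}},\qquad p_i=\frac{|v-\theta_{P_i}|}{\theta_{P_2}-\theta_{P_1}} .$$

**Theorem 5.1.** *The least $C\in[0,\infty]$ such that $H_{\rm cal}(0,\beta)\le C\beta$ for all $\beta>0$ is*
$$C^*=\sup_{P_1,P_2,v}\ (p_1\omega_1+p_2\omega_2)\Big(\frac{p_1}{\omega_1}+\frac{p_2}{\omega_2}\Big).$$
*In particular, $C^*\ge1$, with equality if and only if $\omega_1=\omega_2$ for all such $P_1,P_2,v$.*

*Proof.* Let $\nu$ be the prior on $\{P_1,P_2\}$ with $g(v,\nu)=0$. Its weights $w_1,w_2$ are proportional to $p_2\omega_2$ and $p_1\omega_1$. Therefore
$$\frac{d(v,\nu)}{\operatorname{Var}_\nu(\theta)}=\frac{p_1^2}{w_2}+\frac{p_2^2}{w_1}=(p_1\omega_1+p_2\omega_2)\Big(\frac{p_1}{\omega_1}+\frac{p_2}{\omega_2}\Big).$$
Take $u=\mathbb E_\nu\theta$, $\beta=\operatorname{Var}_\nu(\theta)$ and $\phi=\operatorname{sign}g(\cdot,\nu)$. Since $v$ is the only zero of $g(\cdot,\nu)$, compactness gives $\operatorname{val}_M(\phi,\nu)\to d(v,\nu)$ as $M\to\infty$. Lemma 3.5(i) shows that $C\ge C^*$.

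Conversely, fix $u$ and $\mu$, and let $v$ be the zero of $g(\cdot,\mu)$. The priors $\nu$ on the support of $\mu$ with $g(v,\nu)=0$ form a polytope containing $\mu$. Each vertex is either a point mass with $\theta_P=v$ or a two-point prior as above. So each vertex satisfies $d(v,\nu)\le C^*\operatorname{Var}_\nu(\theta)\le C^*d(u,\nu)$. By linearity, $d(v,\mu)\le C^*d(u,\mu)$, and Lemma 3.5(ii) applies. The last claim is the equality case of the Cauchy–Schwarz inequality. ∎

For example, the $\tau$-expectile has $s(v,y)=(1-\tau)(v-y)_+-\tau(y-v)_+$. Let $\mathcal P$ be the set of all laws on $[0,1]$. All secant slopes lie between $\tau$ and $1-\tau$, so Kantorovich's inequality gives $C^*\le1/(4\tau(1-\tau))$. Point masses at $0$ and $1$, with $v=\frac12$, attain this value. The mean is thus the only expectile that can always be multicalibrated without harm.

## 6 Discussion and Conclusion

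The potential argument for HappyMap protects the loss whose derivative is the mapping. We have determined what happens to other measures of accuracy, and in particular to the distance from the true quantile. In each case of Theorem 4.2, marginal coverage alone already forces the full price of equalized coverage.

Our lower bound for all algorithms uses a domain that is large compared with the sample. Some such condition is needed, since otherwise the post-processor could learn every conditional law. Algorithm 1 is given $\mathcal P$ and $\beta$, and we have not bounded the time needed to solve the finite-dimensional problem in Lemma 3.3. Nor have we optimized the powers of $\varepsilon$. It would be interesting to find how many samples are needed to come within $\varepsilon$ of the optimal price.

## A Additional Literature Review

Noarov and Roth [14] characterize the properties that can be multicalibrated, and Collina et al. [2] determine sample complexities. Jung et al. [11] and Gibbs et al. [5] obtain group-conditional coverage by decreasing or minimizing the pinball loss. Ye and Li [20] identify the limit of multicalibration boosting as a Bregman projection and bound its excess risk. Our question concerns the best guarantee over all algorithms, in an error measure that need not be the algorithm's potential.

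The closest upper bounds are for conformalized quantile regression [17]. Sesia and Candès [18] prove its asymptotic efficiency. Under a local version of the condition $q=2$, Isaev et al. [10, Proposition 1] bound its $L^p$ length error by $2(1+K/b)$ times the initial endpoint error, plus a sampling term. For one endpoint in $L^2$, Theorem 4.2 identifies the optimal factor in our model as $(K+b)/(2\sqrt{Kb})$, for any number of groups. The lower bounds in [10] concern sampling error and vanish as the sample grows, whereas ours do not.

Several of our tools come from earlier work.

- Hiding conditional laws on a large domain, as in Lemma 3.4, follows the impossibility arguments for conditional coverage [1, 13].
- Occasionally returning a trivial prediction set is discussed in [1, 3].
- Fitting a simulator, responding to it, and auditing the response is the method of outcome indistinguishability [4, 6]. Constrained problems are treated by related means in [9].
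- Step 2 of Algorithm 1 is a vector-valued HappyMap update, as in [21].
- Controlling an unobserved payoff through observed signals is familiar from games with partial monitoring [15].

## B Omitted Details for Section 3

**Sample size.** While its estimates are accurate, Algorithm 1 has $R=O(L\xi^{-8})$ estimation rounds. We stop it if it exceeds this number. Given the past, each round estimates at most $|\mathcal C|+1$ means of variables in $[-2,2]$. By Hoeffding's inequality, $O(\zeta^{-2}\log(2R|\mathcal C|/\varepsilon))$ fresh samples make them all accurate to $\zeta/4$, except with probability $\varepsilon/R$. A union bound gives the sample size in Theorem 3.2(i).

**Calibration at every value.** The grid $V$ does not depend on $\mathcal C$. For a family $\mathcal A$ of groups, we may therefore use all auditors $\mathbb 1\{x\in A\}\phi(v)$ with $A\in\mathcal A$ and $\phi\in\{\pm1\}^V$. This controls each group's absolute calibration error, summed over all predicted values, and $\log|\mathcal C|=O(\log|\mathcal A|+|V|)$.

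**Deterministic predictors.** The lower bounds apply to deterministic predictors as a special case. For the upper bound, suppose that no point has mass above $\varepsilon^2/(2\ln(2(|\mathcal C|+1)/\varepsilon))$. Draw one value from $f(x)$ independently for each $x$, and fix it. By Hoeffding's inequality, with probability at least $1-\varepsilon$ this changes the error and every bias by at most $\varepsilon$.

## C Omitted Details for Section 4

*Proof of Theorem 4.6.* Fix $u$ and $\mu$, and let $a=\mathbb E_\mu|u-\theta_P|$. Then $|g(u,\mu)|\le Ka$. Predicting $u$, mixed with the appropriate endpoint with probability at most $Ka/\delta$, has zero bias and error at most $(1+K/\delta)a$. Lemma 3.5(ii) gives the bound on $H_{\rm acc}$.

Next, the argument for (6), using $(t-r)_+\le|t|$, gives $g(u+r,\mu)\ge b(r-a)_+^{q-1}-Ka$. The same bound holds for $-g(u-r,\mu)$. So a zero of $g(\cdot,\mu)$ has error at most $2a+(Ka/b)^{1/(q-1)}$. This is concave in $a$, and Lemma 3.5(ii) gives the upper bound on $H_{\rm cal}$.

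For the lower bound, take $\mu_{w,t}$ with $t=1/(2K)$ and $w=\beta/t$, so that $u_0$ has error $\beta$. Fix $\eta\in(0,1)$ and let $r=(1-\eta)(K\beta/b)^{1/(q-1)}$. For small $\beta$, (7) and the bound on $g$ in (8) give
$$g(u_0+r,\mu_{w,t})\le br^{q-1}-K\beta(1-r/t)<0 .$$
With $\phi=-\mathbb 1\{z\le r\}$ and $M$ large, Lemma 3.5(i) yields $H_{\rm cal}(0,\beta)\ge(1-w)r$. Since $w\to0$ and $\eta$ is arbitrary, the claim follows. Under this prior the mean of the true quantiles is $u_0+\beta$, while every calibrated threshold exceeds $u_0+r$. ∎
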